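# Feature Sparse PCA under Noise: Exact Local Search Is Exponential, the Proxy Update Is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature sparse PCA (FSPCA) asks for $k$ of $d$ features whose covariance submatrix has the largest sum of $m$ leading eigenvalues. Two ascent methods for it are local search by exact swaps (SWAP) and the iterative proxy update (IPU) of Tian, Nie and Li. We show that their smoothed complexities are exponentially far apart. Our main theorem is that noise does not simplify the FSPCA landscape: every quadratic subset-selection problem, even with exponentially large weights, appears intact inside a Gaussian-perturbed instance of polynomial size. Consequently, for every $m$, there are smoothed instances with $n$ samples and a starting support from which SWAP takes $2^{(dn)^{\Omega(1)}}$ steps under every pivot rule. In contrast, on every smoothed instance, IPU stops after polynomially many iterations from all starting points, with high probability. Both results are unconditional.

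## 1 Introduction

Let $X\in\mathbb R^{d\times n}$ record $d$ features on $n$ samples, and let $A=XX^\top$. FSPCA seeks an $m$-dimensional principal subspace that uses only $k$ features. The problem is NP-hard, so in practice one improves a support until it stops changing. How long this takes is not known. For comparable heuristics, such as $k$-means, the accepted explanation of fast termination is that slow instances do not survive noise.

**Definition 1.1** (Smoothed data, [2, 24]). An adversary fixes $\bar X\in[-1,1]^{d\times n}$ and $\sigma\in(0,1]$. The input is $X=\bar X+\sigma G$, where $G$ has independent standard Gaussian entries.

The existing theory leaves three gaps. (1) Tian, Nie and Li [25] prove that IPU is monotone and observe fewer than 20 iterations, but the iteration count is a free factor in their cost bound. (2) The polynomial bound for SWAP in [17] accepts only swaps whose improvement exceeds a threshold. (3) Smoothed analyses of flip and swap methods for graph cuts use an objective that is linear in the noise, which a sum of eigenvalues is not.

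We determine the smoothed behavior of both methods, and the answers are opposite.

**Contributions.**

1. We prove that smoothed FSPCA contains every quadratic landscape (Theorem 5.1). A suitable choice of the features that never move cancels the noise, to exponential precision, on the features that do.
2. We deduce an exponential smoothed lower bound for SWAP, for all pivot rules, all $m$ and all $\sigma\le1$ (Theorem 5.2). It also holds for i.i.d. Gaussian samples with nearly identity covariance.
3. We prove a polynomial smoothed upper bound for IPU, with an exponent independent of $m$, $k$ and the rank (Theorem 5.3).

**Notations.** $\Phi(M)$ is the sum of the $m$ largest eigenvalues of a symmetric matrix $M$. $M_{IJ}$ is a submatrix, and $M_I=M_{II}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $\mathbf 1_U$ for an indicator vector. Projectors are orthogonal. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. All implied constants are absolute.

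## 2 Prior Work

**Sparse Principal Subspace.** Swap methods are studied for one component in [5, 16], and local search for several components in [11, 17]. For power-type methods, Kumar et al. [15] prove global convergence with restarts when the leading population eigenvector is sparse. Solari [23] proves finite identification and local rates for polar ascent. Del Pia [10] solves FSPCA in polynomial time at fixed rank, with an exponent that grows with the rank. These results do not bound the number of steps of exact SWAP or IPU on general data.

**Smoothed Local Search.** The flip method for Max-Cut is exponential in the worst case [21, 22]. After smoothing it is quasi-polynomial [12], and polynomial on complete graphs [1]. The swap method for graph partitioning is also quasi-polynomial [9].

The closest lower bound we know is due to Michel and Scott [20]. They show superpolynomial smoothed complexity for Max-Cut with three flips per move, on a designed graph whose absent edges stay absent. In our setting every entry is perturbed, and the bound holds for all pivot rules. The closest upper bound is the analysis of $k$-means by Arthur, Manthey and Röglin [2]. We borrow their plan of taking a union bound over only the points that move.

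**Tools.** Our noise cancellation is a nonlinear version of the fact that random subset sums are exponentially dense [4, 18]. Appendix C follows the Max-Cut construction of [20]. The upper bound uses the tube estimate of Basu and Lerario [3], after a degree reduction in the spirit of Chardin and Philippon [8].

## 3 Problem Setup

For $m\le k<d$, FSPCA is the problem
$$\max_{W\in\mathbb R^{d\times m}}\operatorname{Tr}(W^\top AW)\quad\text{subject to}\quad W^\top W=I,\ \ \|W\|_{2,0}\le k,$$
where $\|W\|_{2,0}$ counts nonzero rows. Equivalently, one maximizes
$$f(S)=\Phi(A_S)\qquad\text{over } S\subseteq[d],\ |S|=k .$$

**Remark 3.1.** Replacing $A$ by $\alpha A+\alpha'I$ with $\alpha>0$ preserves the order of the values $f(S)$.

## 4 Optimization Strategies

### 4.1 SWAP: Exchanging Features by Their Exact Gain

> **Algorithm 1 (SWAP).** Start from a support $S$. While some $i\in S$ and $j\notin S$ satisfy $f(S-i+j)>f(S)$, choose such a pair and replace $S$ by $S-i+j$.

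A *pivot rule* chooses among the improving pairs.

### 4.2 IPU: Exchanging Features by a Low-Rank Proxy

> **Algorithm 2 (IPU, [25]).** Start from $W$, and repeat until the support stops changing:
> 1. Form the proxy $P=AW(W^\top AW)^\dagger W^\top A$.
> 2. Let $S$ index the $k$ largest diagonal entries of $P$.
> 3. Let $W$ consist of the $m$ leading eigenvectors of $A_S$, padded with zeros.

The stopping test in [25] compares whole sorted lists, which adds at most one iteration.

Let $x_i^\top$ be the rows of $X$, and let $M_S=\sum_{i\in S}x_ix_i^\top$. For smoothed data, almost surely every $M_S$ has rank $\min(k,n)$ and distinct nonzero eigenvalues. Let $\Pi_S$ project onto its $\min(m,n)$ leading eigenvectors. After step 3, the columns of $X^\top W$ span the range of $\Pi_S$, so the next proxy is $X\Pi_SX^\top$. Thus IPU replaces $S$ by the $k$ features with the largest *scores* $\|\Pi_Sx_i\|^2$.

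## 5 Theoretical Justification

All proofs are in the appendix. In Sections 5.1 and 5.2, $t$ is a large integer, and $o(1)$ tends to zero with $1/t$, uniformly in the other parameters.

### 5.1 Universality of the Smoothed Landscape

**Theorem 5.1.** Let $Q$ be a symmetric integer matrix indexed by a set $T$. Suppose $m+|T|\le t$, $\|Q\|\le2^t$, $1\le q\le|T|$ and $\sigma\in(0,1]$. Then there are $d,n\le t^{O(1)}$ with $T\subseteq[d]$, a sparsity $k$, a matrix $\bar X\in[-1,1]^{d\times n}$ and a set $F_0\subseteq[d]\setminus T$ with the following property.

With probability $1-o(1)$ there is a set $F\subseteq[d]\setminus T$ of size $k-q$ such that, for all $q$-subsets $U,U'$ of $T$:

- **(a)** If $\mathbf 1_U^\top Q\mathbf 1_U>\mathbf 1_{U'}^\top Q\mathbf 1_{U'}$, then $f(F\cup U)>f(F\cup U')$.
- **(b)** Every swap from $F\cup U$ that does not exchange two members of $T$ strictly decreases $f$.
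- **(c)** $F\cup U$ can be reached from $F_0\cup U$ by improving swaps.

**Remark 5.1.** By (a) and (b), SWAP started at $F\cup U$ performs local search on $Q$, apart from ties in $Q$. The entries of $Q$ may have about $t$ bits, although the noise leaves only $O(\log t)$ reliable bits in an entry of $A$.

### 5.2 Lower Bound for SWAP

**Theorem 5.2.** For every $m\le t/2$ and $\sigma\in(0,1]$ there is a smoothed instance with $d,n\le t^{O(1)}$ on which, with probability $1-o(1)$, both statements below hold.

1. From some support, SWAP takes $2^{\Omega(t)}$ steps under every pivot rule. At each step the improving swap is unique.
2. From a fixed support that does not depend on the noise, there is a sequence of $2^{\Omega(t)}$ improving swaps.

In particular, the smoothed complexity of SWAP is at least $2^{(dn)^{c}}$ for an absolute constant $c>0$, already for $m=1$ and $\sigma=1$.

**Corollary 5.1.** Theorems 5.1 and 5.2 also hold in each of these settings:

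- (i) the columns of $X$ are i.i.d. $N(0,\Sigma)$, for a suitable $\Sigma$ with $\|\Sigma-I\|=o(1)$;
- (ii) the data are smoothed and $d\ge n^2$.

### 5.3 Convergence Guarantee for IPU

**Theorem 5.3.** There is an absolute constant $c$ such that the following holds for all $m\le k<d$, all $n$, all smoothed data and all $\eta\in(0,1)$. With probability at least $1-\eta$, IPU stops within $\big(dn/(\sigma\eta)\big)^c$ iterations from every initialization.

**Remark 5.2.** No eigengap or planted structure is assumed. The initialization may depend on the noise, exactly as in Theorem 5.2(1).

## 6 Discussion

### 6.1 Why the Proxy Helps

A tiny gain for SWAP is one approximate equation involving all $k$ selected features. There are exponentially many ways to choose the features that stay, and some choice solves many such equations at once.

A tiny gain for IPU says much more. The current subspace must be nearly invariant under $M_{S'}-M_S$, and all moving features must have nearly equal scores. The existence of such a subspace is a condition on the moving features alone. The features that stay cannot help to satisfy it.

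### 6.2 On the Scope of the Bounds

In Theorem 5.2, either the start or the first pivots depend on the noise. The upper bounds in [1, 2, 9, 12] allow arbitrary starts, so the theorem rules out their analogue for SWAP. We do not know how to find the bad start efficiently. The case of a fixed start with the best-improvement rule remains open.

The gains on the long path are exponentially small, so thresholded variants of SWAP are unaffected.

Theorem 5.3 concerns termination, not global optimality. It treats IPU without the optional ridge shift suggested in [25]. The exponents in both directions are large, and we have not optimized them.

## 7 Conclusion

Gaussian noise leaves the FSPCA landscape as rich as that of an arbitrary quadratic function, and exact local search remains exponential on it. The low-rank proxy avoids this obstruction. On smoothed data, with high probability, every IPU step that changes the support makes inverse-polynomial progress.

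# Appendix

## A Two Spectral Lemmas

The first lemma quantifies the proxy inequality of [25].

**Lemma A.1.** If $0\ne M\succeq0$ and $\Pi$ is a projector of rank $m$, then
$$\Phi(M)-\operatorname{Tr}(\Pi M)\ge\|(I-\Pi)M\Pi\|_F^2/\|M\|.$$

*Proof.* Split $M$ into blocks along the range and kernel of $\Pi$. Since $M\succeq0$, the rows of $M_{21}$ lie in the range of $M_{11}$, and $M_{22}\succeq M_{21}M_{11}^\dagger M_{12}$. Replacing $M_{22}$ by this lower bound gives a positive semidefinite matrix of rank at most $m$ that is dominated by $M$. Its trace is at most $\Phi(M)$ and at least $\operatorname{Tr}M_{11}+\|M_{21}\|_F^2/\|M\|$. ∎

For a symmetric matrix $M$ whose indices are split as $C\cup R$, define $\Psi(M)=(\Psi_1,\Psi_2)$ by
$$\Psi_1=M_C+M_{CR}(I-M_R)^{-1}M_{RC},\qquad \Psi_2=M_{CR}(I-M_R)^{-2}M_{RC}.$$
These two small matrices determine the eigenvalues of $M$ near $1$, up to a quadratic error.

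**Lemma A.2.** Suppose $\|M_R\|\le2/3$, $\|M_{RC}\|\le1$ and $\Psi_1-I=-N+E$. Suppose that $N\succeq0$, that its nonzero eigenvalues are at least $1$, and that the $m$ columns of $V$ are a basis of $\ker N$. If $\|E\|$ is below a small absolute constant, then
$$\Phi(M)=m+\operatorname{Tr}\Big[\big(V^\top(I+\Psi_2)V\big)^{-1}V^\top EV\Big]+O(m\|E\|^2).$$

*Proof.* Put $Y=(I+\Psi_2)^{-1/2}$, and note that $0\preceq\Psi_2\preceq9I$. The kernel of $YNY$ has basis $Y^{-1}V$, and its other eigenvalues are at least $1/10$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Y(-N+E)Y$.

Deleting an off-diagonal block of norm $a$, between diagonal blocks whose spectra are at distance $g$, moves each eigenvalue by at most $a^2/g$ [19]. Hence $\mu_1,\dots,\mu_m$ are within $O(\|E\|^2)$ of the eigenvalues of $YEY$ compressed to $\ker(YNY)$. The trace of this compression is the trace in the statement.

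For $|x|\le1/6$, the block $M_R-(1+x)I$ is negative definite. Its Schur complement in $M-(1+x)I$ equals
$$-N+E-x(I+\Psi_2)+O(x^2).$$
Conjugate by $Y$ and apply Sylvester's law of inertia. Then $\lambda_i(M)>1+x$ exactly when a number of the form $\mu_i-x+O(x^2)$ is positive. So $\lambda_i(M)=1+\mu_i+O(\|E\|^2)$ for $i\le m$. ∎

## B Proof of Theorem 5.1

We first prove (a)–(c) for $A=K+\nu\Gamma$, where $K$ is a designed symmetric matrix and $\Gamma$ is GOE. Section B.4 passes to smoothed data.

### B.1 The Construction

Set
$$\ell=t^{100},\quad b=\ell^{-5/8},\quad \nu=\ell^{-10},\quad \varepsilon=2^{-3t},\quad \delta=2^{-4t}.$$
There are three kinds of features.

- The *core* is $C=H\cup T$, where $H=\{1,\dots,m\}$ is a set of *hubs* disjoint from $T$.
- The *reservoir* has $L=4|C|\ell$ slots, with $\ell$ slots of each type $(j,s)\in C\times\{\pm1\}^2$. Each slot has its own $2L$ disjoint candidate pairs of features.
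- There are $2L$ *idle* features.

Thus $d=|C|+4L^2+2L=o(\ell^3)$ and $b^2L=O(t^{-24})$. Put $k=m+q+2L$.

For a candidate pair $Z$ in a slot of type $(j,s)$, set
$$K_Z=\begin{pmatrix}0&1/2\\1/2&0\end{pmatrix},\qquad K_{ZC}=b\binom11e_1^\top+\frac b{100}\,s\,e_j^\top .$$
All other entries outside $C\times C$ are zero, apart from the transposes of these.

A *selection* $R$ is a union of one pair from each slot. When $R$ is ordered by slots, the matrices $B=K_{RC}$ and $\Theta=(I-K_R)^{-1}$ do not depend on $R$.

For $j\in C$, let $u_j\in\mathbb R^{2L}$ equal $s$ on the slots of type $(j,s)$ with $s=\pm(1,1)$, and zero elsewhere. Define $v_j$ in the same way with $s=\pm(1,-1)$. The vectors $u_j$, $v_j$ and $\mathbf 1$ are pairwise orthogonal, and $\|u_j\|^2=\|v_j\|^2=4\ell$. Also,
$$\Theta u_j=2u_j,\quad \Theta v_j=\tfrac23v_j,\quad \Theta\mathbf 1=2\cdot\mathbf 1,\quad Be_j=\tfrac b{100}(u_j+v_j)+b\,[j=1]\,\mathbf 1. \tag{B.1}$$
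Hence $D=B^\top\Theta^2B$ is diagonal, and its entries on $T$ have a common value $D_*$.

Define a symmetric matrix $K^*$ on $C$ by
$$K^*_H=I-2qb^2e_1e_1^\top,\qquad K^*_{HT}=\sqrt2\,b\,e_1\mathbf 1^\top,\qquad K^*_T=\varepsilon Q,$$
and set $K_C=K^*-B^\top\Theta B$. Every selection then satisfies
$$\Psi(K_{C\cup R})=(K^*,D).$$

Let $K^0$ have ones on the hub diagonal, $1/2$ between the members of each pair, and zeros elsewhere. Then
$$\|K_S-K^0_S\|=O(t^{-12})\qquad\text{whenever }|S|\le k. \tag{B.2}$$

With probability $1-o(1)$ we have $\|\Gamma\|_F\le\ell^3$. On this event,
$$|\Phi(A_S)-\Phi(K_S)|\le m\nu\ell^3=o(b^2)\qquad\text{for every support }S. \tag{B.3}$$

### B.2 Cancelling the Noise

Let $\varphi_p$ be the standard Gaussian density on $\mathbb R^p$.

**Lemma B.1.** Let $\xi$ be a standard Gaussian vector, and let $\alpha\le1/4$. Let $\mathcal M$ be a linear map into $\mathbb R^p$ with $\|\mathcal M\mathcal M^\top-I\|\le\alpha$. Let $g$ be $\alpha$-Lipschitz with $\|g\|\le\alpha$ everywhere, and let $\Omega$ be a Borel subset of the ball of radius $\alpha$ about $0$. Then, for every $y$,
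$$\Pr[\mathcal M\xi+y+g(\xi)\in\Omega]=\operatorname{vol}(\Omega)\,\varphi_p(y)\exp\big(O(\alpha(p+\|y\|^2))\big).$$

*Proof.* Write $\xi=\mathcal M^\dagger z+\xi_\perp$, where $z=\mathcal M\xi$ is independent of $\xi_\perp$, and fix $\xi_\perp$. The map $z\mapsto z+g(\mathcal M^\dagger z+\xi_\perp)$ is the identity plus a $2\alpha$-Lipschitz map. It is therefore a bijection that changes volumes by a factor $\exp(O(\alpha p))$.

The preimage of $\Omega-y$ lies within $2\alpha$ of $-y$. There the density of $z$ equals $\varphi_p(y)\exp(O(\alpha(p+\|y\|^2)))$. ∎

**Lemma B.2.** With probability $1-o(1)$, some selection $R$ satisfies
$$\|\Psi(A_{C\cup R})-(K^*,D)\|_F\le\delta .$$

*Proof.* Pairs of symmetric matrices on $C$ form a Euclidean space of dimension $p\le2t^2$. Condition on $\Gamma_C$. We may assume $\|\Gamma_C\|_F^2\le t^3$.

*Linearization.* Let $\xi_R$ list the independent entries of $\Gamma_{C\cup R}$ outside $C\times C$, scaled to unit variance. Then
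$$\Psi(A_{C\cup R})-(K^*,D)=\nu\big[(\Gamma_C,0)+\mathcal L\xi_R+h(\xi_R)\big].$$
Here $\mathcal L$ is the derivative of $\Psi$ and $h$ is the remainder. Neither depends on $R$ or $\Gamma_C$.

Near $K_{C\cup R}$, the second derivative of $\Psi$ is $O(1)$ with respect to the Frobenius norm. So on the ball $\|\xi\|\le\ell^3$, both $h$ and its Lipschitz constant are $O(\nu\ell^6)=O(\ell^{-4})$. Replace $h$ by its composition with the nearest-point projection onto this ball. The bounds then hold everywhere, and nothing changes when $\|\Gamma\|_F\le\ell^3$.

*The reservoir controls every direction.* For symmetric matrices $Y,Y'$ on $C$, perturb $B$ by $\sum_j(u_je_j^\top Y+v_je_j^\top Y')$. This perturbation has Frobenius norm $2\sqrt\ell\,\|(Y,Y')\|_F$. By (B.1), its image under $\mathcal L$ is
$$\frac{8\ell b}{100}\Big(2Y+\frac23Y',\ \ 4Y+\frac49Y'\Big).$$
The $2\times2$ coefficient matrix is invertible. Thus $\mathcal L$ has a right inverse of norm $O(1/(b\sqrt\ell))$, and $\mathcal L\mathcal L^\top\succeq\Omega(b^2\ell)I$. Also $\|\mathcal L\|=O(\|B\|)\le1$.

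*One slot has little control.* The matrix $\Theta$ is block diagonal, so the rows of $\Theta B$ and $\Theta^2B$ in one slot have norm $O(b)$. Consider a perturbation supported on the rows and columns of that slot. Each term of its image under $\mathcal L$ contains those rows as a factor, and the remaining factors are bounded. So $\mathcal L$, restricted to the coordinates that meet one slot, has norm $O(b)$.

*First moment.* Multiply the bracket by $(\mathcal L\mathcal L^\top)^{-1/2}$ and write the result as $\mathcal M\xi_R+y+g(\xi_R)$. We obtain:

- $\mathcal M\mathcal M^\top=I$, and the restriction of $\mathcal M$ to one slot has squared norm $O(1/\ell)$;
- $\|y\|^2=O(t^3/(b^2\ell))=O(t^{28})$;
- $g$ and its Lipschitz constant are $O(\ell^{-3})$.

Let $\mathcal E_R$ be the event that this vector lies in the ball $\Omega$ of radius $\delta$. It implies the desired inequality. By Lemma B.1, all these events have the same probability
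$$\pi=(1+o(1))\operatorname{vol}(\Omega)\varphi_p(y)\ge\exp(-O(t^{28})).$$

*Second moment.* Suppose $R$ and $R'$ agree in at most $t^{40}$ slots. Each coordinate shared by $\xi_R$ and $\xi_{R'}$ meets one of those slots, and it has the same position in both vectors. So the cross-covariance of $\mathcal M\xi_R$ and $\mathcal M\xi_{R'}$ has norm $O(t^{40}/\ell)=O(t^{-60})$.

Apply Lemma B.1 to the joint vector in $\mathbb R^{2p}$, with the set $\Omega\times\Omega$ and $\alpha=O(t^{-60})$. This gives
$$\Pr[\mathcal E_R\cap\mathcal E_{R'}]=(1+o(1))\pi^2.$$

The fraction of pairs $(R,R')$ that agree in at least $j$ slots is at most $\binom Lj(2L)^{-j}\le2^{-j}$. For $j=t^{40}$ this is $o(\pi^2)$. Hence the number $\mathcal N$ of events that occur satisfies $\mathbb E\mathcal N^2\le(1+o(1))(\mathbb E\mathcal N)^2$. Chebyshev's inequality gives $\mathcal N>0$ with probability $1-o(1)$. ∎

### B.3 The Landscape

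Fix $R$ from Lemma B.2 and put $F=H\cup R$. For any $U\subseteq T$, define on $H\cup U$
$$N=\sum_{j\in U}(e_j-\sqrt2\,be_1)(e_j-\sqrt2\,be_1)^\top,\qquad V=[\,e_1+\sqrt2\,b\mathbf 1_U,\ e_2,\dots,e_m\,].$$
The vectors defining $N$ have Gram matrix $I+2b^2\mathbf 1\mathbf 1^\top\succeq I$. So $N$ and $V$ meet the conditions of Lemma A.2. Moreover,
$$K^*_{H\cup U}-I=-N+2(|U|-q)b^2e_1e_1^\top+\varepsilon Q_U. \tag{B.4}$$
Deleting core features only passes to principal submatrices of $\Psi_1$ and $\Psi_2$.

**Proof of (a).** Let $|U|=q$, and apply Lemma A.2 to $A_{F\cup U}$. By Lemma B.2 and (B.4), we have $E=\varepsilon Q_U+O(\delta)$ and $\Psi_2=D_{H\cup U}+O(\delta)$. The matrix $V^\top(I+D_{H\cup U})V$ is diagonal. Therefore
$$f(F\cup U)=m+\frac{2b^2\varepsilon}{1+D_{11}+2qb^2(1+D_*)}\ \mathbf 1_U^\top Q\mathbf 1_U+O(t\,2^{-4t}).$$
The coefficient does not depend on $U$ and is at least $t^{-125}2^{-3t}$. Since $Q$ is integral, (a) follows.

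**Proof of (b).** We have $f(F\cup U)=m+o(b^2)$. By (B.3), it suffices to show $\Phi(K_{S'})\le m-0.8b^2$ for the new support $S'$.

If a hub leaves, (B.2) gives $\Phi(K_{S'})\le m-\frac12+o(1)$.

Otherwise apply Lemma A.2 to $K_{S'}$, eliminating all features outside the core. The part $Z$ of a candidate pair that lies in $S'$ contributes $K_{CZ}(I-K_Z)^{-1}K_{ZC}$ to $\Psi_1$. This contribution has norm $O(b^2)$, and at most two such contributions differ from those of $R$. So $\|E\|=O(b^2)$. Also $\|\Psi_2\|=O(t^{-24})$, and $V$ is within $O(b\sqrt t)$ of the coordinate basis of $H$. Thus
$$\Phi(K_{S'})=m+\operatorname{Tr}E_H+o(b^2).$$

On the hubs, the contribution of $Z$ has trace $\|(I-K_Z)^{-1/2}K_{ZH}\|_F^2$. This lies in $[0.98,1.03]\,b^2$ for a single feature and in $[3.92,4.09]\,b^2$ for a full pair. Together with (B.4), this gives the following changes to $\operatorname{Tr}E_H$.

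| Feature | When it leaves | When it enters |
|---|---|---|
| member of $T$ | $-2b^2$ | $+2b^2$ |
| reservoir | at most $-2.89b^2$ | at most $+1.03b^2$ |
| idle | not applicable | $0$ |

The reservoir row holds because a leaving feature breaks a full pair, while an entering feature arrives without its partner. Unless both features belong to $T$, the total is at most $-0.89b^2$.

**Proof of (c).** Let $F_0$ consist of the hubs and the idle features. Replace the idle features by the members of $R$, one at a time. Idle features do not affect $\Phi(K_S)$. By (B.3), it suffices to show that adding each $z\in R$ raises $\Phi(K_S)$ by $\Omega(b^2)$.

Let $\Pi$ project onto the $m$ leading eigenvectors of $K_S$. Lemma A.1, applied to $K_{S+z}+I$, shows that the gain is at least $\|K_{zS}\Pi\|^2/3$. By (B.2), $\Pi$ is within $o(1)$ of the coordinate projector onto $H$, and the corresponding eigenvalues are $1+o(1)$.

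If the partner $z'$ of $z$ is absent, then $\|K_{zS}\|=O(b)$, and the first coordinate of $K_{zS}\Pi$ is $K_{z1}+o(b)$. If $z'$ is present, the eigenvector equation gives $e_{z'}^\top\Pi=K_{z'S}\Pi+o(b)$. The first coordinate is then $K_{z1}+\frac12K_{z'1}+o(b)$. In both cases it is at least $0.9b$.

### B.4 From GOE Noise to Smoothed Data

We use the following theorem [6, 14]. *If $G_2$ is a $d\times n'$ standard Gaussian matrix and $n'/d^3\to\infty$, then the total variation distance between $(G_2G_2^\top-n'I)/\sqrt{n'}$ and a GOE matrix tends to zero.*

Since $\|K\|\le d$, the matrix $Y=(K+dI)^{1/2}$ exists, and $\|Y\|\le\sqrt{2d}$. Set
$$n=d\ell^{40},\qquad n'=n-d,\qquad \beta=\sigma^2\sqrt{n'}/\nu,\qquad \bar X=\sqrt{\beta/\ell^{40}}\ [\,Y\ \cdots\ Y\,],$$
with $\ell^{40}$ copies of $Y$. The squared entries of $\bar X$ are at most $2d\beta/\ell^{40}<1$.

By rotation invariance, $XX^\top$ has the law of
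$$(\sqrt\beta\,Y+\sigma G_1)(\sqrt\beta\,Y+\sigma G_1)^\top+\sigma^2G_2G_2^\top,$$
where $G_1$ is a $d\times d$ standard Gaussian matrix independent of $G_2$. Hence, in law,
$$\frac{XX^\top-\sigma^2n'I}{\beta}-dI=K+\nu\left[\frac{G_2G_2^\top-n'I}{\sqrt{n'}}+\Xi\right], \tag{B.5}$$
where
$$\Xi=\frac{YG_1^\top+G_1Y}{\nu^{1/2}\,n'^{1/4}}+\frac{G_1G_1^\top}{\sqrt{n'}} .$$

With probability $1-o(1)$ we have $\|G_1\|_F\le2d$, and then $\|\Xi\|_F=O(\ell^{-1/2})$. The matrix $\Xi$ is independent of $G_2$. Shifting a GOE matrix by a fixed $\Xi$ changes its law by $O(\|\Xi\|_F)$ in total variation. So (B.5) is within $o(1)$ of $K+\nu\Gamma$ in total variation. By Remark 3.1, (a)–(c) transfer to $XX^\top$. ∎

## C Proof of Theorem 5.2 and Corollary 5.1

We need a quadratic function with a long forced ascent and no ties. The construction follows [20], and we verify it in full.

**Lemma C.1.** For each $h\ge1$ there is a quadratic function on $\{\pm1\}^{8h+1}$, with integer coefficients of total size $O(8^h)$, such that no flip preserves its value. From $(-1,\dots,-1)$, the improving flip is unique at each step, and the ascent has length at least $3^h$.

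*Proof.* The variables are $a_0,\dots,a_h$ and $c_1^i,\dots,c_7^i$ for $1\le i\le h$. Put $o_0=a_0$ and $o_i=c_7^i$. With $c_j=c_j^i$, level $i$ contributes
$$8^i\Big[7a_ic_1+5c_2(c_1+c_3)+3c_4(c_3+c_5)+c_6(c_5+c_7)+a_{i-1}(c_1-c_3+c_5)\Big]+o_{i-1}(c_2-c_4+c_6).$$
Add the term $8^{h+1}a_h$.

Comparing coefficients shows that each variable has a strictly preferred value. The variable $a_h$ prefers $+1$. The variables $c_1,c_3,c_5,c_7$ prefer the values of $a_i,c_2,c_4,c_6$, respectively. The other preferences are
$$\begin{aligned}a_{i-1}&:\ \operatorname{maj}(c_1,-c_3,c_5), & c_2&:\ \operatorname{maj}(c_1,c_3,o_{i-1}),\\ c_4&:\ \operatorname{maj}(c_3,c_5,-o_{i-1}), & c_6&:\ \operatorname{maj}(c_5,c_7,o_{i-1}).\end{aligned}$$

Define words by $w_0=a_0$ and
$$w_i=a_i\ c_1\ w_{i-1}\ c_2\ c_3\ w_{i-1}\ c_4\ c_5\ w_{i-1}\ c_6\ c_7 .$$
Suppose all variables in $w_i$ equal $-z$ and $a_i$ prefers $z$ throughout. We claim that their improving flips are unique and occur in the order $w_i$, and that afterwards they all equal $z$ and are stable.

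This is clear for $i=0$. For $i\ge1$, the flips of $c_1,c_3,c_5$ change the preference of $a_{i-1}$ to $z,-z,z$ in turn. Each change starts a run of $w_{i-1}$, by induction. During that run, the next variable $c_2$, $c_4$ or $c_6$ has two chain neighbors that disagree. It therefore stays stable until $o_{i-1}$ flips, which happens only at the last letter of $w_{i-1}$. It then flips, and the next odd-indexed variable copies it. All other variables of level $i$ keep their preferred values. This proves the claim, and $w_h$ has length at least $3^h$. ∎

**Proof of Theorem 5.2.** Take $h=\lfloor t/40\rfloor$, $q=8h+1$ and $T=[q]\times\{\pm1\}$. Encode $x\in\{\pm1\}^q$ by $U_x=\{(i,x_i):i\in[q]\}$.

For a term $wx_ix_j$ of the function in Lemma C.1, set $Q_{(i,z),(j,z')}=zz'w$. For the linear term $wx_i$, set $Q_{(i,z),(i,z)}=2zw$. Then $\mathbf 1_{U_x}^\top Q\mathbf 1_{U_x}$ is twice the value at $x$.

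Finally set $Q_{(i,+),(i,-)}=-\Lambda$, where the integer $\Lambda=O(8^h)$ exceeds the sum of the absolute values of all previous entries. A $q$-subset that encodes no $x$ contains both copies of some $i$, so it is worse than every $U_x$. The improving swaps from $U_x$ are therefore exactly the improving flips, and there are no ties.

For large $t$ we have $m+|T|\le t$ and $\|Q\|\le2^t$. Parts (a) and (b) of Theorem 5.1 give statement 1, and part (c) gives statement 2. ∎

**Proof of Corollary 5.1.** We use the notation of Appendix B.

(i) Take $\Sigma=I+K/(\nu\sqrt n)$, so that $\|\Sigma-I\|\le\ell^{-7}$. By [6, 14], $XX^\top$ is within $o(1)$ of $n\Sigma+\sqrt n\,\Sigma^{1/2}\Gamma\Sigma^{1/2}$ in total variation.

The map $\Gamma\mapsto\Sigma^{1/2}\Gamma\Sigma^{1/2}$ is within $O(\ell^{-7})$ of the identity, on a space of dimension at most $d^2$. It therefore changes the law of $\Gamma$ by $O(d\ell^{-7})=o(1)$. What remains is $nI+(\sqrt n/\nu)(K+\nu\Gamma)$, and Remark 3.1 applies.

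(ii) Append $n^2$ zero rows to $\bar X$. With probability $1-o(1)$, after the normalization (B.5), all new off-diagonal entries are $O(\nu\sqrt{\log n})$ and all new diagonal entries are negative. Lowering a diagonal entry cannot increase $\Phi$. So, up to $o(b^2)$, a new feature is no better than an idle one, and (b) persists. Parts (a) and (c) are unchanged. ∎

## D Proof of the Convergence Guarantee

Auxiliary symbols are defined afresh in this section. If $n\le m$, then every $\Pi_S$ is the identity and the theorem is immediate. Assume $n>m$.

For even $s\ge2$, let $J=\operatorname{diag}(I_{s/2},-I_{s/2})$. Let $\mathcal Z_s$ be the set of $Y\in\mathbb R^{s\times n}$, with rows $y_i^\top$, for which some projector $\Pi$ and some $\tau>0$ satisfy
$$(I-\Pi)Y^\top JY\Pi=0,\qquad \|\Pi y_i\|=\tau\quad\text{for all }i.$$
We show that a step with a small gain moves features that lie near $\mathcal Z_s$, and that smoothed features stay away from this set. Distances are in the Frobenius norm.

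Given $\Pi$, let $O$ and $O_\perp$ be orthonormal bases of its range and kernel. Put $Y_1=YO$ and $Y_2=YO_\perp$. The first equation then reads $Y_1^\top JY_2=0$.

### D.1 Approximate Solutions Are Near Exact Ones

**Lemma D.1.** Let $\|Y\|_F\le\rho$ and $0<\gamma\le\min\{\tau/2,\ \tau^2/(4\rho)\}$. Suppose
$$\|(I-\Pi)Y^\top JY\Pi\|_F\le\gamma^2,\qquad \tau^2-\gamma^2\le\|\Pi y_i\|^2\le\tau^2\quad\text{for all }i.$$
Then $\operatorname{dist}(Y,\mathcal Z_s)\le2s\gamma$.

*Proof.* Obtain $Y_1'$ from $Y_1$ by zeroing the singular values below $\gamma$. This moves $Y_1$ by at most $\sqrt s\,\gamma$. The squared row norms of $Y_1'$ lie in $[\tau^2-2\gamma^2,\tau^2]$, and still $\|Y_1'^\top JY_2\|_F\le\gamma^2$.

Obtain $Y_2'$ by projecting the columns of $Y_2$ onto the orthogonal complement of the columns of $JY_1'$. This moves $Y_2$ by at most $\gamma^2/\gamma=\gamma$.

Let $\Lambda$ be the diagonal matrix that rescales the rows of $Y_1'$ to norm $\tau$. Its entries lie in $[1,\,1+2\gamma^2/\tau^2]$. Since $\Lambda$ commutes with $J$,
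$$\Lambda Y_1'O^\top+\Lambda^{-1}Y_2'O_\perp^\top\in\mathcal Z_s .$$
Its distance from $Y$ is at most $(\sqrt s+1)\gamma+4\rho\gamma^2/\tau^2\le2s\gamma$. ∎

### D.2 A Description with Few Extra Variables

A union bound over all subspaces would put $m$ in the exponent. We avoid it by describing $\Pi$ with $O(s)$ numbers. Let $N=sn$.

**Lemma D.2.** There are two complex algebraic sets with the following properties. Each is defined by equations of degree at most $5s$, in $Y$ and at most $2s$ extra variables. Their projections to $\mathbb C^N$ have dimension at most $N-s+1$. The Zariski closures of these projections cover $\mathcal Z_s$.

*Proof.* Let $Y\in\mathcal Z_s$. Shrinking the range of $\Pi$ to the span of the vectors $\Pi y_i$ leaves $Y\Pi$ unchanged. So we may assume that $Y_1$ has full column rank $j\le s$.

*Case $j=1$.* Here $Y_1=\tau a$ with $a\in\{\pm1\}^s$. Since $a^\top Ja=0$, we have $Y^\top Ja=0$. Also $Yu=a$ for some $u$.

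If $n\ge s-1$, use the equations $a_i^2=1$ and $Y^\top Ja=0$. Their projection has codimension $n$.

Otherwise add the variable $u$ and the equation $Yu=a$. For fixed $a$ and $u\ne0$, the linear conditions on $Y$ have rank $s+n-1$. The dimension is then at most $N-(s+n-1)+n$.

*Case $j\ge2$.* The possible matrices $Y_1$ with row norms $\tau$ form a connected product of spheres. The analytic function $\det(Y_1^\top JY_1)$ is not identically zero on it. To see this, let the first $s/2$ rows run through $\lfloor j/2\rfloor$ coordinate directions, and let the other rows run through the remaining directions.

So an arbitrarily small move makes $Y_1^\top JY_1$ invertible. Since $Y_1$ has full column rank, a small move of $Y_2$ restores $Y_1^\top JY_2=0$. Scaling $Y_2$ by a factor near $1$ then makes the spectra of $Y_1^\top JY_1$ and $Y_2^\top JY_2$ disjoint.

By interpolation, we now have $\Pi=\phi(Y^\top JY)$ for a polynomial $\phi$ of degree at most $s$ with $\phi(0)=0$. The original $Y$ therefore lies in the closure of the projection of
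$$\big\{(Y,\phi,w):\ P^2=P,\ \ w\,y_i^\top Py_i=1\text{ for all }i\big\},\qquad\text{where }P=\phi(Y^\top JY).$$
This system has $s+1$ extra variables and degree at most $4s+2$.

Consider any complex solution, and let $j=\operatorname{rank}P\ge1$. The matrix $P$ is a symmetric idempotent that commutes with $Y^\top JY$. Since $\phi(0)=0$, the map $Y$ is injective on the range of $P$. We count parameters.

- $P$ is determined by its range, which gives at most $j(n-j)$.
- The $s$ vectors $Py_i$ lie on the quadric $z^\top z=1/w$ inside that range. With $w$, this gives at most $s(j-1)+1$.
- $Y$ maps $\ker P$ into the $(s-j)$-dimensional annihilator of $JY(\operatorname{range}P)$. This gives $(s-j)(n-j)$.

The total is $N-s+1$. ∎

### D.3 Smoothed Features Avoid $\mathcal Z_s$

We use three published facts.

- **(F1)** [7] On an irreducible complex affine variety $\mathcal W$ of dimension $r$, the polynomials of degree at most $D$ span a space of functions of dimension at most $\deg(\mathcal W)\binom{D+r}{r}$.
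- **(F2)** [13] Taking the closure of a linear projection does not increase degree. The degrees of the components of an intersection sum to at most the product of the degrees.
- **(F3)** [3, Theorem 1.1] Let a real algebraic set in $\mathbb R^N$ be defined in degree at most $D$ and have dimension at most $N-c$. If $\delta\le r/((4D+1)(N-c))$, then a uniform point of any ball of radius $r$ lies within $\delta$ of the set with probability at most $4e(4ND\delta/r)^c$.

**Lemma D.3.** If $Y$ has independent Gaussian entries of variance $\sigma^2$ and arbitrary means, then
$$\Pr[\operatorname{dist}(Y,\mathcal Z_s)\le\delta]\le\big(O(s^8n^2\delta/\sigma)\big)^{s/2}.$$

*Proof.* Fix one of the two algebraic sets in Lemma D.2, and let $\mathcal Z$ be the part of $\mathcal Z_s$ that it covers. Let its irreducible components $\mathcal W_i$ have codimensions $c_i$. Then
$$\sum_i\deg(\mathcal W_i)\,(5s)^{-c_i}\le1 .$$
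Indeed, impose the equations one at a time. By (F2), each current component either survives or splits into components of codimension one higher, whose total degree is at most $5s$ times its own.

The closure of the projection of $\mathcal W_i$ has codimension $c_i'\ge\max\{s-1,\ c_i-2s\}$ in $\mathbb C^N$. Put $D=2N(5s)^6$ and $u=s/2-1$. Let $h$ be the dimension of the space of functions on $\mathcal Z$ given by real polynomials of degree at most $D$. By (F1) and (F2),
$$\frac{h}{\binom{D+N-u}{N-u}}\le\sum_i\deg(\mathcal W_i)\Big(\frac ND\Big)^{c_i'-u}\le\max_i\,(5s)^{c_i'+2s}\Big(\frac ND\Big)^{c_i'-u}<1 .$$
The last step uses $6(c_i'-u)\ge c_i'+2s$, which follows from $c_i'\ge s-1$.

Let $\widehat{\mathcal Z}\supseteq\mathcal Z$ be the real zero set of all polynomials of degree at most $D$ that vanish on $\mathcal Z$. It has the same value of $h$. If its dimension were at least $N-u$, some coordinate projection of it to $\mathbb R^{N-u}$ would have nonempty interior. That would force $h\ge\binom{D+N-u}{N-u}$. Hence $\widehat{\mathcal Z}$ has codimension at least $s/2$.

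By (F3), a uniform point of a ball of radius $r$ lies within $\delta$ of $\widehat{\mathcal Z}$ with probability at most $4e(5ND\delta/r)^{s/2}$. This holds for every $\delta$, since the bound exceeds $1$ when the condition in (F3) fails.

Finally, $Y$ is uniform in a ball about its mean with random radius $\sigma\chi$, where $\chi^2$ is chi-squared with $N+2$ degrees of freedom. The formula for chi moments gives $\mathbb E\chi^{-s/2}\le1$. Average over $\chi$ and add the bounds for the two algebraic sets. ∎

### D.4 Proof of Theorem 5.3

For a small absolute constant $c_0>0$, set
$$\rho^2=\frac{6dn}{\eta},\qquad \tau_0=\frac{\eta\sigma}{3d},\qquad \delta=\frac{c_0\eta\sigma}{d^{10}n^2},\qquad \gamma=\min\Big\{\frac{\delta}{2d},\ \frac{\tau_0^2}{4\rho}\Big\}.$$
Each of the following events fails with probability at most $\eta/3$.

1. *$\|X\|_F\le\rho$.* This follows from Markov's inequality, since $\mathbb E\|X\|_F^2\le2dn$.
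2. *For every support $S$, some $j\notin S$ has $\|\Pi_Sx_j\|\ge\tau_0$.* The leading eigenvector of $M_S$ is independent of the $d-k$ outside features. So a fixed $S$ fails with probability at most $(\tau_0/\sigma)^{d-k}$, and there are at most $d^{d-k}$ supports.
3. *For every even $s$, every matrix formed from $s$ distinct rows of $X$ is farther than $\delta$ from $\mathcal Z_s$.* There are at most $d^s$ such matrices. Apply Lemma D.3 and sum over $s$.

Assume all three events hold. Consider any IPU step from a support $S$ to a support $S'\ne S$. Let $Y$ list the $s/2$ entering rows and then the $s/2$ leaving rows, so that $M_{S'}-M_S=Y^\top JY$. With $\Pi=\Pi_S$, the gain is
$$g=f(S')-f(S)=\operatorname{Tr}(\Pi Y^\top JY)+\big[\Phi(M_{S'})-\operatorname{Tr}(\Pi M_{S'})\big].$$

The first term is the sum of the entering scores minus the sum of the leaving scores. Every entering score is at least every leaving score. Thus both terms are nonnegative, and each is at most $g$.

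Let $\tau^2$ be the largest entering score. It is also the largest score outside $S$, so $\tau\ge\tau_0$ by event 2. The bound on the first term places all moving scores in $[\tau^2-g,\ \tau^2]$.

Since $(I-\Pi)M_S\Pi=0$, the bound on the second term and Lemma A.1 give
$$\|(I-\Pi)Y^\top JY\Pi\|_F^2\le\rho^2g .$$

If $g\le\gamma^4/\rho^2$, then Lemma D.1 gives $\operatorname{dist}(Y,\mathcal Z_s)\le2s\gamma\le\delta$, contradicting event 3. So every change of support gains more than $\gamma^4/\rho^2$.

The first iteration produces a support from any initialization, and $0\le f\le\rho^2$. IPU therefore stops within $\rho^4/\gamma^4+3=\big(dn/(\sigma\eta)\big)^{O(1)}$ iterations. ∎
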